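# Poole-Style Specificity in Cubic Time: The Least and the Greatest Adequate Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wirth and Stolzenburg showed that Poole's specificity relation is not transitive and replaced it with a quasi-ordering CP. They left open whether some relation of this kind can be decided efficiently. We answer this question for finite ground specifications with arbitrary strict and defeasible rules. We state eight requirements, seven of which formalize principles from their paper, and prove that these have a least and a greatest solution. The greatest solution is CP, which is coNP-complete. The least is a new model-theoretic ordering CL, which is decidable in cubic time and agrees with CP on all their examples. The boundary is sharp: CL respects the elimination of an intermediate literal with one defining rule, and CP is the only solution that does so for two. Finally, we consider orderings that depend only on activation sets and satisfy just four of the requirements. All of them are coNP-hard. Under the non-uniform exponential-time hypothesis, preprocessing the strict background makes one of them tractable exactly if the background has polynomially many characteristic models.

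## 1 Introduction

When two defeasible arguments conflict, the more specific one should prevail. A reasoning system may have to compare arguments at every conflict it meets. So the comparison must satisfy two demands:

1. It must follow from the meaning of the rules and obey the laws expected of an ordering.
2. It must be fast.

Poole [1985] proposed a model-theoretic comparison. It was developed by Simari and Loui [1992], studied computationally by Stolzenburg et al. [2003], and adopted in defeasible logic programming [García & Simari, 2004]. Wirth and Stolzenburg [2013], cited below as [WS], discovered that it is not transitive. Their correction $\lesssim_{\rm CP}$ meets the first demand, but quantifies over exponentially many sets of literals. They planned to narrow it down to an efficient notion. Their journal article [2016] offers a variant and a practical workaround, and leaves the "intractability problem of Poole-style specificity relations" open.

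We approach this problem by studying all acceptable notions at once. After the preliminaries in § 2 and § 3, we list eight requirements in § 4 and call a notion *adequate* if it satisfies them. All specifications are finite and ground. Our main result, proved in § 5, is that

$$\lesssim_{\rm CL}\ \subseteq\ \lesssim_N\ \subseteq\ \lesssim_{\rm CP}\qquad\text{for every adequate notion }N,$$

and that both bounds are adequate. Thus the new ordering CL consists of exactly the comparisons that the requirements force, and CP of exactly those that they permit. We also identify the one further principle that forces CP.

In § 6 we test CL on examples. In § 7 we decide it in cubic time, with no restriction on the length of conditions, on recursion, or on the number of derivations. There we also determine the cost of insisting that activation sets alone decide every comparison. We conclude in § 8.

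Several of our tools are known. Inequalities valid in all lattices are decidable in polynomial time, whereas those valid in distributive lattices form a coNP-complete set [Whitman, 1941; Hunt et al., 1987; Cosmadakis, 1988]. Santocanale [2002] extended Whitman's analysis to fixed points, and our Theorem 5.7 is a version of this analysis for Horn rules. Giving up distributivity to gain efficiency is also the idea behind orthologic reasoning [Guilloud & Kunčak, 2024]. Characteristic models are due to Kautz et al. [1995]; see also Khardon and Roth [1996]. What is new here, to our knowledge, is that the requirements on specificity generate precisely the non-distributive comparison, together with the characterizations of CP and the lower bounds for all notions determined by activation sets.

## 2 Basic Notions and Notation

We work in the ground case of the framework of [WS].

**Definition 2.1 (Rule, Theory, Equivalence).**
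A *rule* $a\leftarrow C$ consists of a literal $a$, its *head*, and a finite set $C$ of literals, its *condition*. A literal is identified with a rule with empty condition. The *theory* $\mathfrak T_R$ of a set $R$ of rules is the least set of literals closed under $R$. A rule $a\leftarrow C$ *follows from* $R$ if $a\in\mathfrak T_{C\cup R}$. Two sets of rules are *equivalent* if every rule of each follows from the other.

Derivation treats $a$ and $\neg a$ as unrelated symbols. With this reading, equivalence means having the same classical models.

A *specification* consists of finite sets $\Pi^{\rm F}$ of facts, $\Pi^{\rm G}$ of general rules, and $\Delta$ of defeasible rules. In examples we write general rules with "$\Leftarrow$". We set

$$\Pi:=\Pi^{\rm F}\cup\Pi^{\rm G},\qquad U:=\mathfrak T_\Pi,\qquad \overline H:=\mathfrak T_{H\cup\Pi^{\rm G}}\quad\text{for }H\subseteq U.$$

A set $H\subseteq U$ with $\overline H=H$ is called a *situation*.

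**Definition 2.2 (Argument).**
A pair $(\mathcal A,L)$ is an *argument* if $\mathcal A\subseteq\Delta$ and $L\in\mathfrak T_{\mathcal A\cup\Pi}$. It is *strict* if $L\in U$, and *proper* otherwise. It is *minimal* if no proper subset of $\mathcal A$ gives an argument for $L$.

**Definition 2.3 (Activation Set, $\lesssim_{\rm CP}$; [WS, Definitions 5.1 and 5.11]).**
A set $H\subseteq U$ *activates* $(\mathcal A,L)$ if $L\in\mathfrak T_{D\cup\Pi}$ for $D:=\mathfrak T_{H\cup\mathcal A\cup\Pi^{\rm G}}$. For arguments $X,Y$ we have $X\lesssim_{\rm CP}Y$ if $X$ is strict, or if both are proper and every $H\subseteq U$ that activates $X$ also activates $Y$.

Activation proceeds in three phases: choose $H$, apply $\mathcal A\cup\Pi^{\rm G}$, and apply $\Pi$. It is monotonic in $H$ and depends only on $\overline H$. For $\mathcal A\subseteq\Delta$, the pair $(\mathcal A,L)$ is an argument exactly if $U$ activates it.

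A *notion of specificity* $N$ assigns to every specification a binary relation $\lesssim_N$ on its arguments, read as "at least as specific as". We write $\approx_N$ for its symmetric part and $<_N$ for its asymmetric part.

## 3 Toward an Intuitive Notion of Concept

Specificity is motivated in [WS, § 3] by Lambert diagrams. In such a diagram each concept is a segment of a line, and "more specific" means "contained in". The intersection of two segments is a segment, but their union need not be. If two segments are each sufficient for a third concept, then the smallest candidate for that concept also covers the gap between them.

Activation sets implicitly make a stronger assumption, namely that concepts are closed under union. We drop this assumption and keep closure under intersection, as in formal concept analysis [Ganter & Wille, 1999].

**Definition 3.1 (Concept System, Interpretation, Model).**
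A *concept system* is a set $W$ with a family of subsets, called *concepts*, that contains $W$ and is closed under arbitrary intersections. Its least concept is denoted by $\bot$.

An *interpretation* $I$ maps literals to concepts. We set $I(C):=\bigcap_{c\in C}I(c)$, with $I(\emptyset)=W$, and order interpretations by pointwise inclusion. $I$ is a *model* of $R$ if $I(C)\subseteq I(a)$ for every rule $a\leftarrow C$ in $R$. By $R[I]$ we denote the least model of $R$ above $I$, which is the pointwise intersection of all such models.

For a set $D$ of literals and a concept $c$, let $J_{D,c}$ be the interpretation with value $W$ on $D$ and value $c$ elsewhere.

**Lemma 3.2.**

(a) *If $J$ is a model of $R$ and $a\in\mathfrak T_{H\cup R}$, then $J(H)\subseteq J(a)$. Hence equivalent sets of rules have the same models.*

(b) *If $D$ is closed under $R$, then $J_{D,c}$ is a model of $R$.*

(c) *$R[I](a)$ is the least concept that contains $I(a)$ and contains $R[I](C)$ for every rule $a\leftarrow C$ in $R$.*

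**Proof of Lemma 3.2.** Item (a) follows by induction on the derivation of $a$. For (b), either the head of a rule lies in $D$ and has value $W$, or some literal of its condition lies outside $D$ and has value $c$. For (c), lowering the value of $R[I]$ at $a$ to the stated concept leaves a model of $R$ above $I$. **Q.e.d.**

## 4 Requirements Specification

We need three simple constructions.

**Definition 4.1 (Elementary Argument).**
An *elementary argument with condition* $H\subseteq U$ is an argument $(\{e\leftarrow H\},e)$, where $e$ does not occur in $\Pi$.

**Definition 4.2 (Elimination of an Intermediate Literal).**
Let $(\mathcal A,L)$ be given, and let $p\ne L$ be a literal that does not occur in $\Pi$. Let $p\leftarrow C_1,\dots,p\leftarrow C_k$ be the rules of $\mathcal A$ with head $p$, and suppose that no $C_i$ contains $p$. Then $p$ is called *intermediate with $k$ rules*. The set $\mathcal A/p$ is obtained by deleting these $k$ rules and replacing each rule $a\leftarrow C$ with $p\in C$ by the $k$ rules $a\leftarrow(C\setminus\{p\})\cup C_i$.

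This is the usual unfolding of logic programs [Tamaki & Sato, 1984]. The next construction writes out the three phases of an argument as a single set of defeasible rules.

**Definition 4.3 (Transcript).**
Let $X=(\mathcal A,L)$ be proper. Choose distinct atoms that do not occur in $\mathcal A\cup\Pi$: an atom $x$, and atoms $\ell',\ell''$ for each literal $\ell$ occurring in $\mathcal A\cup\Pi$. Let $P_X$ consist of the rules

$$\begin{array}{ll}
u'\leftarrow u&\text{for }u\in U,\\
a'\leftarrow C'&\text{for }(a\leftarrow C)\in\mathcal A\cup\Pi^{\rm G},\\
\ell''\leftarrow\ell'&\text{for each }\ell,\\
a''\leftarrow C''&\text{for }(a\leftarrow C)\in\Pi,
\end{array}$$

where primes apply to sets elementwise. Then $X^\circ:=(P_X\cup\{x\leftarrow L''\},x)$ is a *transcript* of $X$.

**Definition 4.4 (Adequate Notion).**
A notion $N$ is *adequate* if the following hold in every specification, whenever the pairs mentioned are arguments.

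- **(R1) Ordering.** $\lesssim_N$ is reflexive and transitive. If $X$ is strict, then $X\lesssim_NY$ for all $Y$. If $X$ is proper and $Y$ is strict, then $X\not\lesssim_NY$.

- **(R2) Monotonicity w.r.t. conjunction.** For $i=1,2$, let $(\mathcal A_i,L_i)$ and $(\mathcal A_i,M_i)$ be proper. Let the general rule $G_i\Leftarrow L_i\wedge M_i$ be the only rule of the specification with head $G_i$. If $(\mathcal A_1,L_1)\lesssim_N(\mathcal A_2,L_2)$ and $(\mathcal A_1,M_1)\lesssim_N(\mathcal A_2,M_2)$, then $(\mathcal A_1,G_1)\lesssim_N(\mathcal A_2,G_2)$.

- **(R3) The more concise and the more precise.** For elementary arguments $E_1,E_2$ with conditions $H_1,H_2$, we have $E_1\lesssim_NE_2$ if and only if $H_2\subseteq\overline{H_1}$.

- **(R4) Model-theoretic character.** Whether $(\mathcal A_1,L_1)\lesssim_N(\mathcal A_2,L_2)$ holds depends only on $\Pi^{\rm F}$, $L_1$, $L_2$, and the equivalence classes of $\Pi^{\rm G}$, $\mathcal A_1\cup\Pi^{\rm G}$, and $\mathcal A_2\cup\Pi^{\rm G}$.

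- **(R5) Sub-arguments.** If $\mathcal A_1\subseteq\mathcal A_2$, then $(\mathcal A_1,L)\lesssim_N(\mathcal A_2,L)$.

- **(R6) Intermediate literals.** If $p$ is intermediate with one rule, then $(\mathcal A,L)\approx_N(\mathcal A/p,L)$.

- **(R7) Phases.** Every proper argument $X$ satisfies $X\approx_NX^\circ$ for each of its transcripts.

- **(R8) New names.** Let $z$ be a literal that does not occur in the specification. Adding general rules with head $z$, and without $z$ in their conditions, changes no comparison between the old arguments.

The precise wording is ours, but all requirements except the last have their source in [WS]. Transitivity and (R2) are declared indispensable in their § 4. Requirement (R3) is the simplest case of the two preferences of their § 3.3. Requirement (R4) expresses the model-theoretic aim of their § 1, and (R5) is their Corollaries 5.7 and 5.12. Requirement (R6) is argued for in their Example 6.2, and (R7) expresses the three phases of their § 5.1. We add (R8): naming a concept that no rule uses should have no effect.

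In (R2), the two conjuncts on each side share their set of rules, as in [WS, Example 6.3]. Merging different sets of rules could create new derivations, and is a different operation.

By (R1), only proper arguments need attention. By (R4), comparisons do not depend on the unused rules of $\Delta$, so **we may enlarge $\Delta$ whenever a proof needs further arguments**. By (R4) and reflexivity, two arguments for the same literal with equivalent sets of rules are equivalently specific.

## 5 The Least and the Greatest Adequate Notion

### 5.1 Extensions of Arguments

**Definition 5.1 (Test, Extension).**
A *test* is an interpretation $I$, in any concept system, with $I(a)=\bot$ for all $a\notin U$. We set $\overline I:=\Pi^{\rm G}[I]$. The *extension* of a pair $(\mathcal A,L)$ under $I$ is

$$[\![\mathcal A,L]\!]_I\ :=\ \Pi\big[(\mathcal A\cup\Pi^{\rm G})[I]\big](L).$$

By Lemma 3.2(b) with $D=U$ and $c=\bot$, the interpretation $\overline I$ is again a test. It gives the same extensions as $I$, because every model of $\mathcal A\cup\Pi^{\rm G}$ above $I$ lies above $\overline I$.

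**Lemma 5.2.** *Let $X=(\mathcal A,L)$, let $H\subseteq U$, and let $I$ be a test.*

(a) *If $H$ activates $X$, then $\overline I(H)\subseteq[\![X]\!]_I$.*

(b) *If $H$ does not activate $X$, then $[\![X]\!]_I\subseteq c$ for every concept $c$ that contains $I(u)$ for all $u\in U\setminus H$.*

**Proof of Lemma 5.2.** Set $D_2:=\mathfrak T_{H\cup\mathcal A\cup\Pi^{\rm G}}$ and $D_3:=\mathfrak T_{D_2\cup\Pi}$. Set $J_2:=(\mathcal A\cup\Pi^{\rm G})[I]$ and $J_3:=\Pi[J_2]$.

In case (a) we have $L\in D_3$, and Lemma 3.2(a) gives
$$\overline I(H)\subseteq J_2(H)\subseteq J_2(D_2)\subseteq J_3(D_2)\subseteq J_3(L).$$

In case (b), $J_{D_2,c}$ is a model of $\mathcal A\cup\Pi^{\rm G}$ above $I$, and $J_{D_3,c}$ is a model of $\Pi$ above $J_{D_2,c}$. As $L\notin D_3$, we get $J_3(L)\subseteq c$. **Q.e.d.**

In the *two-valued* concept system, $W$ is a singleton and the concepts are $\emptyset$ and $W$. Its tests are the $I_H:=J_{H,\emptyset}$ for $H\subseteq U$. By Lemma 5.2,

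$$[\![X]\!]_{I_H}=W\quad\text{if and only if}\quad H\text{ activates }X.\tag{1}$$

**Lemma 5.3.** *The following hold for every test $I$.*

(a) *Let $x$ not occur in $\Pi$, and let $\mathcal F$ be a set of rules $x\leftarrow H$ with $H\subseteq U$. Then $[\![\mathcal F,x]\!]_I$ is the least concept containing $\overline I(H)$ for all these $H$. In particular, an elementary argument with condition $H$ has the extension $\overline I(H)$.*

(b) *In the setting of (R2), $[\![\mathcal A_i,G_i]\!]_I=[\![\mathcal A_i,L_i]\!]_I\cap[\![\mathcal A_i,M_i]\!]_I$.*

(c) *Let $p$ be intermediate with $k$ rules. If $k\le1$ or $I$ is two-valued, then $[\![\mathcal A,L]\!]_I=[\![\mathcal A/p,L]\!]_I$.*

(d) *For proper $X=(\mathcal A,L)$, we have $[\![X]\!]_I=P_X[I](L'')=[\![X^\circ]\!]_I$.*

**Proof of Lemma 5.3.** Suppose that neither $L$ nor any head of $\mathcal A$ occurs in $\Pi$. Then $\mathcal A[\overline I]$ is still a model of $\Pi^{\rm G}$, and the last phase does not affect $L$. So in this case

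$$[\![\mathcal A,L]\!]_I=\mathcal A[\overline I](L).\tag{2}$$

(a) This follows from (2) and Lemma 3.2(c).

(b) Omit the index $i$, and set $J_2:=(\mathcal A\cup\Pi^{\rm G})[I]$ and $J_3:=\Pi[J_2]$. As $G\notin U$, Lemma 3.2(c) gives $J_2(G)=J_2(L)\cap J_2(M)$. This is contained in $J_3(L)\cap J_3(M)$. A second application of Lemma 3.2(c) gives $J_3(G)=J_3(L)\cap J_3(M)$.

(c) Set $J:=(\mathcal A\cup\Pi^{\rm G})[I]$ and $J':=(\mathcal A/p\cup\Pi^{\rm G})[I]$. The rules of $\mathcal A/p$ follow from $\mathcal A$, so $J'\subseteq J$.

Let $J^*$ agree with $J'$ except at $p$, where its value is the least concept containing all $J'(C_i)$. Under our assumption, this value is $\bot$ or is one of the $J'(C_i)$. So for a rule $a\leftarrow C$ of $\mathcal A$ with $p\in C$, the concept $J^*(C)$ is $\bot$ or is the value under $J'$ of the condition of one of the replacing rules. Thus $J^*$ is a model of $\mathcal A\cup\Pi^{\rm G}$. It lies above $I$, as $I(p)=\bot$. Hence $J\subseteq J^*$.

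So $J$ and $J'$ agree except possibly at $p$. Since $p$ does not occur in $\Pi$, the same holds for $\Pi[J]$ and $\Pi[J']$.

(d) No head of $P_X$ lies in $U$. Singly primed heads depend only on $U$ and on singly primed atoms. So the least model can be computed layer by layer:
$$P_X[I](\ell')=(\mathcal A\cup\Pi^{\rm G})[I](\ell),\qquad P_X[I](\ell'')=\Pi\big[(\mathcal A\cup\Pi^{\rm G})[I]\big](\ell).$$
This gives the first equation. By (2), we get $[\![X^\circ]\!]_I=P_X[\overline I](L'')=[\![X]\!]_{\overline I}=[\![X]\!]_I$. **Q.e.d.**

By (1), elimination and transcription preserve activation sets. In particular, they preserve being an argument once $\Delta$ is large enough.

### 5.2 The Ordering CL

The letters stand for "concept lattice".

**Definition 5.4 ($\lesssim_{\rm CL}$).**
For arguments $X,Y$ we have $X\lesssim_{\rm CL}Y$ if $X$ is strict, or if both are proper and $[\![X]\!]_I\subseteq[\![Y]\!]_I$ for every test $I$ in every concept system.

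By (1), restricting this definition to two-valued tests gives $\lesssim_{\rm CP}$.

**Theorem 5.5.** *CL and CP are adequate.*

**Proof of Theorem 5.5.** Both notions compare extensions test by test, so one proof serves for both.

Requirement (R1) is immediate, and (R5) holds because $R[I]$ is monotonic in $R$ and $I$. Requirements (R2), (R6), and (R7) follow from items (b), (c), and (d) of Lemma 5.3. Requirement (R4) follows from Lemma 3.2(a), as $U$ is determined by the data listed there.

For (R3), if $H_2\subseteq\overline{H_1}$, then $\overline I(H_1)\subseteq\overline I(H_2)$ by Lemma 3.2(a), and Lemma 5.3(a) applies. Otherwise, $H_1$ activates $E_1$ but not $E_2$.

For (R8), the tests of the two specifications differ only at $z$. As $z$ occurs in no condition, neither its value nor its rules affect any other literal. **Q.e.d.**

### 5.3 Translations

We now replace the quantification over all concept systems with a finite object.

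Let $X,Y$ be proper. Form transcripts
$$X^\circ=(P\cup\{x\leftarrow p\},x),\qquad Y^\circ=(Q\cup\{x\leftarrow q\},x),$$
with the same atom $x$ and with disjoint sets $V_P,V_Q$ of primed and doubly primed atoms, none of which occurs in the specification. Set $V:=U\cup V_Q$, and set $\mathrm{cl}(D):=\mathfrak T_{D\cup Q}$ for $D\subseteq V$.

**Definition 5.6 (Translation).**
Let $K$ map each $a\in V_P$ to a subset of $V$. Set $K(u):=\{u\}$ for $u\in U$, and $K(C):=\bigcup_{c\in C}K(c)$. Then $K$ is a *translation* if
$$K(a)\subseteq\mathrm{cl}(K(C))\qquad\text{for every rule }a\leftarrow C\text{ in }P.$$
It is *successful* if $q\in K(p)$.

Thus a translation reads each literal of the first argument as a conjunction of literals of the second, so that every step of the first can be repeated with the rules of the second.

**Theorem 5.7.** *For proper arguments, $X\lesssim_{\rm CL}Y$ holds if and only if there is a successful translation.*

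**Proof of Theorem 5.7.** By Lemma 5.3(d), we have $[\![X]\!]_I=P[I](p)$ and $[\![Y]\!]_I=Q[I](q)$. Both $P[I]$ and $Q[I]$ agree with $I$ on $U$.

Let $K$ be a successful translation, let $I$ be a test, and set $J:=Q[I]$. Define $J'(a):=J(K(a))$ for $a\in V_P$, and let $J'$ agree with $I$ elsewhere. Then $J'$ lies above $I$. For each rule $a\leftarrow C$ in $P$, Lemma 3.2(a) gives
$$J'(C)=J(K(C))\subseteq J(K(a))=J'(a).$$
Hence $P[I](p)\subseteq J'(p)\subseteq J(q)$.

Conversely, assume $X\lesssim_{\rm CL}Y$. Let $W$ be the set of all $\mathrm{cl}$-closed subsets of $V$. For $D\subseteq V$, set $\langle D\rangle:=\{w\in W\mid D\subseteq w\}$. These sets form a concept system, because $\bigcap_i\langle D_i\rangle=\langle\bigcup_iD_i\rangle$. Moreover,

$$\langle D\rangle\subseteq\langle D'\rangle\quad\text{if and only if}\quad D'\subseteq\mathrm{cl}(D).\tag{3}$$

Let $I$ be the test with $I(u)=\langle\{u\}\rangle$ for $u\in U$. The interpretation with value $\langle\{b\}\rangle$ at each $b\in V$, and value $W$ elsewhere, is a model of $Q$ above $I$. Therefore
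$$P[I](p)\subseteq Q[I](q)\subseteq\langle\{q\}\rangle.$$

For $a\in V_P$, write $P[I](a)=\langle K(a)\rangle$ with $K(a)$ closed. As $P[I]$ is a model of $P$, (3) shows that $K$ is a translation. By (3) again, $q\in\mathrm{cl}(K(p))=K(p)$. **Q.e.d.**

### 5.4 Relation between CL, CP, and All Other Adequate Notions

**Theorem 5.8 (Main Theorem).** *Every adequate notion $N$ satisfies*
$$\lesssim_{\rm CL}\ \subseteq\ \lesssim_N\ \subseteq\ \lesssim_{\rm CP}.$$
*Hence CL is the least adequate notion, and CP is the greatest.*

**Proof of Theorem 5.8.** By (R1), we may assume that $X$ and $Y$ are proper.

*First inclusion.* Assume $X\lesssim_{\rm CL}Y$, and let $K$ be a successful translation. We add the literals of $P$ to $Y^\circ$ as abbreviations:

$$\mathcal B\ :=\ Q\ \cup\ \{x\leftarrow q\}\ \cup\ \{a\leftarrow K(a)\mid a\in V_P\}\ \cup\ \{b\leftarrow a\mid a\in V_P,\ b\in K(a)\}.$$

Each $a\in V_P$ is intermediate in $(\mathcal B,x)$ with exactly one rule, because the sets $K(a)$ are disjoint from $V_P$. Eliminating $a$ deletes this rule and turns each rule $b\leftarrow a$ into the tautology $b\leftarrow K(a)$. The other atoms of $V_P$ are not affected. After all these eliminations, only the rules of $Y^\circ$ and tautologies remain. So (R6) and (R4) give
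$$(\mathcal B,x)\approx_NY^\circ.$$

Next, every rule $a\leftarrow C$ of $P$ follows from $\mathcal B$. Indeed, from $C$ we derive $K(C)$, then $K(a)$ by the rules of $Q$, and then $a$. The rule $x\leftarrow p$ also follows from $\mathcal B$, because $q\in K(p)$. Thus $\mathcal B$ is equivalent to $\mathcal B\cup P\cup\{x\leftarrow p\}$. By (R7), (R5), and (R4),

$$X\ \approx_N\ X^\circ\ \lesssim_N\ (\mathcal B\cup P\cup\{x\leftarrow p\},x)\ \approx_N\ (\mathcal B,x)\ \approx_N\ Y^\circ\ \approx_N\ Y.$$

*Second inclusion.* Assume $X\lesssim_NY$, and suppose that some $H$ activates $X$ but not $Y$. We may take $H$ to be a situation. As $U$ activates $Y$, we have $H\ne U$.

Choose a new atom $z$, and add the general rules $z\Leftarrow u$ for all $u\in U\setminus H$. By (R8), we still have $X\lesssim_NY$. In the new specification, $z$ is strictly derivable, and $H$ is still a situation that activates $X$ but not $Y$.

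Let $E_H$ and $E_z$ be elementary arguments with conditions $H$ and $\{z\}$. Their extensions are $\overline I(H)$ and $\overline I(z)$. Lemma 5.2(a) gives $E_H\lesssim_{\rm CL}X$. Lemma 5.2(b) with $c:=\overline I(z)$ gives $Y\lesssim_{\rm CL}E_z$. By the first inclusion,
$$E_H\lesssim_NX\lesssim_NY\lesssim_NE_z.$$
Now (R3) yields $z\in\overline H=H$, a contradiction.

The last sentence of the theorem follows from Theorem 5.5. **Q.e.d.**

### 5.5 Case Splitting Singles Out CP

Let us say that $N$ *admits case splitting* if (R6) also holds for intermediate literals with two rules. Let us call $N$ *extensional* if $X\approx_NY$ holds for all proper arguments with the same activation sets.

**Theorem 5.9.** *For an adequate notion $N$, the following are equivalent:*

1. *$N$ is CP.*
2. *$N$ is extensional.*
3. *$N$ admits case splitting.*

**Proof of Theorem 5.9.** Clearly 1 implies 2. By Lemma 5.3(c) and (1), 2 implies 3. Assume 3.

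We first show that $(\mathcal A,L)\approx_N(\mathcal A/p,L)$ holds for intermediate literals with any number $k$ of rules. For $k\le1$, this follows from Lemma 5.3(c) and Theorem 5.8. For $k=2$, it is our assumption.

For $k\ge3$, choose a new atom $r$. Obtain $\mathcal A^+$ from $\mathcal A$ by replacing the rules $p\leftarrow C_1,\dots,p\leftarrow C_{k-1}$ with
$$p\leftarrow r,\qquad r\leftarrow C_1,\quad\dots,\quad r\leftarrow C_{k-1}.$$
Then $\mathcal A^+/r=\mathcal A$ and $(\mathcal A^+/p)/r=\mathcal A/p$. These three eliminations involve $k-1$, $2$, and $k-1$ rules, so the claim follows by induction.

Now let $X\lesssim_{\rm CP}Y$ with both arguments proper. Start from $X^\circ$ and treat its primed and doubly primed atoms one after another. For each, first delete the rules that have it both as head and in the condition, which (R4) permits. Then eliminate it.

We end with an argument $(\mathcal F,x)\approx_NX$ that has the same activation sets as $X$. All its rules have the form $x\leftarrow H$ with $H\subseteq U$. Each such $H$ activates $X$, and hence $Y$. Lemmas 5.2(a) and 5.3(a) give $(\mathcal F,x)\lesssim_{\rm CL}Y$. By Theorem 5.8, we get $X\lesssim_NY$ and then that $N$ is CP. **Q.e.d.**

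**Corollary 5.10.** *For every adequate notion $N$ other than CP, some specification has arguments with $X\approx_{\rm CP}Y$ and $X<_NY$.*

Indeed, case splitting fails for some $X=(\mathcal A/p,L)$ and $Y=(\mathcal A,L)$. But $X\lesssim_NY$ holds by (R4) and (R5), because $\mathcal A$ is equivalent to $\mathcal A\cup\mathcal A/p$.

## 6 Putting CL to Test

By Theorem 5.8, CL never reverses a preference of CP. We now show that the two agree on a large class of arguments.

Let $\Gamma$ be the set of general rules whose conditions are subsets of $U$. We call $(\Pi^{\rm F},\Gamma)$ the *background* of the specification. It determines $U$ and the situations.

**Definition 6.1 (Determinate Argument).**
Let $X=(\mathcal A,L)$ be proper. Let $R$ consist of those rules of $\mathcal A\cup(\Pi^{\rm G}\setminus\Gamma)$ whose conditions are subsets of $\mathfrak T_{\mathcal A\cup\Pi}$. Then $X$ is *determinate with premise set* $H$ if no head of $R$ lies in $U$, and $H$ is the least subset of $U$ such that $L\in\mathfrak T_{D\cup\Pi}$ for $D:=\mathfrak T_{H\cup R}$.

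**Lemma 6.2.** *If $X$ is determinate with premise set $H$, then $[\![X]\!]_I=\overline I(H)$ for every test $I$. Consequently, for every argument $Y$ and every adequate $N$, we have $X\lesssim_NY$ if and only if $X\lesssim_{\rm CP}Y$.*

**Proof of Lemma 6.2.** The set $H$ activates $X$, so $\overline I(H)\subseteq[\![X]\!]_I$.

For the converse inclusion, note that $R[\overline I]$ agrees with $\overline I$ on $U$. By Lemma 3.2(b), it has the value $\bot$ outside $\mathfrak T_{\mathcal A\cup\Pi}$. So it is a model of all of $\mathcal A\cup\Pi^{\rm G}$.

Fix $u\in H$, and set $c:=\overline I(u)$, $D_2:=\mathfrak T_{(U\setminus\{u\})\cup R}$, and $D_3:=\mathfrak T_{D_2\cup\Pi}$. Then $L\notin D_3$, and
$$(\mathcal A\cup\Pi^{\rm G})[I]\subseteq R[\overline I]\subseteq J_{D_2,c}\subseteq J_{D_3,c}.$$
As $J_{D_3,c}$ is a model of $\Pi$, we get $[\![X]\!]_I\subseteq\overline I(u)$.

If $X\lesssim_{\rm CP}Y$, then $H$ activates $Y$, and Lemma 5.2(a) gives $X\lesssim_{\rm CL}Y$. Theorem 5.8 completes the proof. **Q.e.d.**

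**Example 6.3 (The Examples of Wirth and Stolzenburg).**
By inspection, every proper argument compared in the examples of [WS] is determinate. The table lists some of the premise sets, in the order in which the arguments are introduced there.

| Example in [WS] | Premise sets | Result |
|---|---|---|
| 5.8 (transitivity) | {alcohol, blessing, thirst}, {alcohol, blessing}, {alcohol} | beer < wine < vodka |
| 6.1 (more concise) | {emu(edna)}, {bird(edna)} | first < second |
| 6.3 (conjunction) | {a, d}, {a, d} | equivalent |
| 6.5 (more precise) | {somebody, noisy}, {somebody} | first < second |
| 6.8 (third phase) | {d}, {d, e}, {d} | second < first ≈ third |
| 6.10 (global effect) | {q(a), s(a)}, {q(a)} | equivalent |

So every adequate notion, and CL in particular, gives the verdicts of CP in all their examples.

**Example 6.4 (Exponentially Many Activation Sets).**
For $k\ge2$, let

$$\begin{aligned}
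\Pi^{\rm F}&:=\{a,p_1,q_1,\dots,p_k,q_k\},\\
\Pi^{\rm G}&:=\{d_i\Leftarrow o\wedge p_i,\ \ d_i\Leftarrow o\wedge q_i\mid 1\le i\le k\},\\
X&:=(\{o\leftarrow a,\ \ x\leftarrow d_1\wedge\dots\wedge d_k\},\ x),\\
Y&:=(\{o\leftarrow a,\ \ \neg x\leftarrow d_1\wedge\dots\wedge d_{k-1}\},\ \neg x).
\end{aligned}$$

The minimal argument $X$ has $2^k$ minimal activation sets and is not determinate. Under every test, each $d_i$ gets the same value in both arguments, so $X\lesssim_{\rm CL}Y$. The set $\{a,p_1,\dots,p_{k-1}\}$ activates only $Y$. Hence $X<_{\rm CL}Y$, as the preference of the more precise demands.

**Example 6.5 (Where CL and CP Differ).**
Let $\Pi^{\rm F}:=\{a,b,c\}$ and $\Pi^{\rm G}:=\emptyset$. For $\mathcal A:=\{p\leftarrow a,\ p\leftarrow b,\ x\leftarrow p\wedge c\}$, we have $\mathcal A/p=\{x\leftarrow a\wedge c,\ x\leftarrow b\wedge c\}$. The two arguments for $x$ are equivalent under CP.

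Take the Lambert diagram whose concepts are $\emptyset$ and the closed subintervals of $[0,5]$. Let $I(a)=[0,1]$, $I(c)=[2,3]$, and $I(b)=[4,5]$. Then $p$ receives the value $[0,5]$, and so $[\![\mathcal A,x]\!]_I=[2,3]$, whereas $[\![\mathcal A/p,x]\!]_I=\emptyset$. Thus $(\mathcal A/p,x)<_{\rm CL}(\mathcal A,x)$.

By Corollary 5.10, no adequate notion other than CP can avoid breaking some ties.

## 7 Efficiency Considerations

Let $n$ be the number of symbols in $\Pi$ and in the two arguments to be compared. Theories, and hence activation by a given set, can be computed in linear time [Dowling & Gallier, 1984].

### 7.1 The Two Extremal Notions

**Theorem 7.1.** *For finite ground specifications, $X\lesssim_{\rm CL}Y$ is decidable in time $O(n^3)$.*

**Proof of Theorem 7.1.** Strict arguments are recognized in linear time. For proper ones, build $P$ and $Q$, both of size $O(n)$, and proceed as follows.

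1. Set $K(a):=V$ for all $a\in V_P$, and put all rules of $P$ into a queue.
2. While the queue is not empty, remove a rule $a\leftarrow C$ and set $K(a):=K(a)\cap\mathrm{cl}(K(C))$. If $K(a)$ has shrunk, enqueue every rule with $a$ in its condition.
3. Accept if $q\in K(p)$.

As $\mathrm{cl}$ is monotonic, $K$ contains every translation pointwise throughout. Each rule outside the queue satisfies the condition of Definition 5.6. So the final $K$ is the greatest translation, and the answer is correct by Theorem 5.7.

Each $K(a)$ shrinks at most $|V|$ times. Thus a rule with condition $C$ is processed at most $1+|C|\cdot|V|$ times, which gives $O(n^2)$ iterations in total.

To maintain the sets $K(C)$, keep for each rule and each $b\in V$ the number of $c\in C$ with $b\in K(c)$. These counters take total time $O(n^2)$. Each iteration then takes time $O(n)$. **Q.e.d.**

For function-free rules with a bounded number of variables per rule, grounding is polynomial. So CL is decidable in polynomial time in that case as well.

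**Lemma 7.2.** *Deciding $\lesssim_{\rm CP}$ is coNP-complete, even for minimal arguments with complementary literals and with $\Gamma=\emptyset$.*

**Proof of Lemma 7.2.** For proper arguments, a set $H$ that activates $X$ but not $Y$ certifies a negative answer.

For hardness, let $\varphi$ be a CNF with $k\ge1$ variables and with at least one clause, all clauses being non-empty. Represent the $i$th variable by $p_i$ and its negation by $q_i$. The facts are $a$ and all $p_i,q_i$. The general rules are $r\Leftarrow o\wedge p_i\wedge q_i$ for each $i$, and $c_j\Leftarrow o\wedge\ell$ for each member $\ell$ of the $j$th clause. Set
$$X:=\big(\{o\leftarrow a,\ x\leftarrow\textstyle\bigwedge_jc_j\},\ x\big),\qquad Y:=(\{o\leftarrow a,\ \neg x\leftarrow r\},\ \neg x).$$
A set activates $X$ but not $Y$ exactly if it contains $a$, meets every clause, and contains no pair $p_i,q_i$. Such a set exists exactly if $\varphi$ is satisfiable. **Q.e.d.**

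With Theorem 5.9, this locates the boundary. Respecting intermediate literals with one rule is possible in cubic time. Respecting those with two rules makes an adequate notion coNP-complete.

### 7.2 The Price of Extensionality

One might prefer to keep extensionality and give up other requirements. We now determine what can be gained if only (R1)–(R4) are retained.

**Definition 7.3 (Characteristic Situation, $\lesssim_{\rm CM}$).**
For $z\in U$, let $\mathcal M_z$ be the set of maximal situations that do not contain $z$. The members of the sets $\mathcal M_z$ are the *characteristic situations*, and $m(B)$ is their number for the background $B$. The relation $\lesssim_{\rm CM}$ is defined like $\lesssim_{\rm CP}$, with $H$ ranging only over characteristic situations.

These are the characteristic models of the Horn theory $\Gamma$ over $U$, apart from the trivial model $U$.

**Lemma 7.4.** *CM is extensional and satisfies (R1)–(R7). Given the list of characteristic situations, it is decidable in time $O((m(B)+1)\cdot n)$.*

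**Proof of Lemma 7.4.** Extensionality and the time bound are clear. The proof of Theorem 5.5 applies to the tests $I_H$ with characteristic $H$, except for the negative half of (R3). For this, let $z\in H_2\setminus\overline{H_1}$, and extend $\overline{H_1}$ to a member of $\mathcal M_z$. This situation activates $E_1$ but not $E_2$. **Q.e.d.**

Suppose that every rule of $\Gamma$ has at most one literal in its condition, as in a taxonomy. Then unions of situations are situations. So $\mathcal M_z$ is empty if $z\in\overline\emptyset$, and otherwise has the single member $\{u\in U\mid z\notin\overline{\{u\}}\}$. Hence CM is decidable in quadratic time over such backgrounds, although CP remains coNP-complete by Lemma 7.2.

The next lemma shows that no extensional notion with (R1)–(R4) can avoid a search through the characteristic situations.

**Lemma 7.5.** *Given a background $B$, a literal $z\in U$, and a Boolean circuit $\Phi$ whose inputs are indexed by $U$, one can construct in polynomial time a specification with background $B$ and minimal arguments $X,Y$ with complementary literals such that, for every extensional notion $N$ satisfying (R1)–(R4),*
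$$X\lesssim_NY\quad\text{if and only if}\quad\Phi(M)=0\text{ for all }M\in\mathcal M_z.$$

**Proof of Lemma 7.5.** We identify subsets of $U$ with bit vectors. We may assume that $\Phi$ has binary AND gates and NOT gates, with output gate $t$, and we regard each $u\in U$ as an input gate. All atoms introduced below are new.

Add the following general rules to $B$, *each with the additional atom $o$ in its condition*.

- For $u,a\in U$: the rules $[u,u]$ and $[u,a]\Leftarrow a$.
- For $u\in U$ and $(a\Leftarrow C)\in\Gamma$: the rule $[u,a]\Leftarrow\bigwedge_{c\in C}[u,c]$.
- For $u\in U$: the rules $u^+\Leftarrow u$, $\ u^-\Leftarrow[u,z]$, $\ d_u\Leftarrow u^+$, and $d_u\Leftarrow u^-$.
- For a gate $g=\mathrm{NOT}(h)$: the rules $g^+\Leftarrow h^-$ and $g^-\Leftarrow h^+$.
- For a gate $g=\mathrm{AND}(h_1,h_2)$: the rules $g^+\Leftarrow h_1^+\wedge h_2^+$, $\ g^-\Leftarrow h_1^-$, and $g^-\Leftarrow h_2^-$.
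- The rules $r\Leftarrow z$ and $r\Leftarrow t^+\wedge\bigwedge_{u\in U}d_u$.

Add also the general rules $G_1\Leftarrow x\wedge e$ and $G_2\Leftarrow\neg x\wedge e$, without $o$. Every added rule has a literal outside $U$ in its condition, so the background is still $B$. Set
$$\mathcal A_X:=\{o,\ x\leftarrow r\},\quad X:=(\mathcal A_X,x),\qquad\mathcal A_Y:=\{\neg x\leftarrow z\},\quad Y:=(\mathcal A_Y,\neg x),$$
and $\Delta:=\mathcal A_X\cup\mathcal A_Y$. Both arguments are proper and minimal.

Let $H$ be a situation. It activates $Y$ exactly if $z\in H$, and in that case it also activates $X$.

Suppose $z\notin H$, and consider the literals derived from $H\cup\mathcal A_X\cup\Pi^{\rm G}$. The atom $u^+$ is derived exactly if $u\in H$. The atom $u^-$ is derived exactly if $z\in\overline{H\cup\{u\}}$. These two cases exclude each other, and all $d_u$ are derived exactly if $H\in\mathcal M_z$. In that case $g^+$ and $g^-$ record the value of each gate $g$ on input $H$. The third phase cannot derive $x$. Therefore

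$$H\text{ activates }X\quad\text{if and only if}\quad z\in H,\ \text{ or }\ H\in\mathcal M_z\text{ and }\Phi(H)=1.$$

If $\Phi$ vanishes on $\mathcal M_z$, extensionality gives $X\approx_NY$.

Otherwise, choose $M\in\mathcal M_z$ with $\Phi(M)=1$, and suppose $X\lesssim_NY$. Enlarge $\Delta$, as (R4) permits, and set
$$\mathcal A_1:=\mathcal A_X\cup\{e\leftarrow M\},\qquad\mathcal A_2:=\mathcal A_Y\cup\{e\leftarrow M\}.$$
Extensionality gives
$$(\mathcal A_1,x)\approx_NX\lesssim_NY\approx_N(\mathcal A_2,\neg x)\qquad\text{and}\qquad(\mathcal A_1,e)\approx_N(\mathcal A_2,e).$$
By (R2), we get $(\mathcal A_1,G_1)\lesssim_N(\mathcal A_2,G_2)$.

Since $M$ activates $X$, the situations that activate $(\mathcal A_1,G_1)$ are exactly those containing $M$. The situations that activate $(\mathcal A_2,G_2)$ are exactly those containing $M\cup\{z\}$. So these two arguments are equivalent to elementary arguments with conditions $M$ and $M\cup\{z\}$. By (R3), we get $z\in\overline M=M$, a contradiction. **Q.e.d.**

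Let $\mathcal K$ be a class of backgrounds, and let $|B|$ be the size of $B$. In the spirit of Cadoli et al. [2002], call $N$ *compilable on $\mathcal K$* if one polynomial-time algorithm decides $\lesssim_N$ in all specifications with background $B\in\mathcal K$, given an auxiliary string that depends only on $B$ and has length polynomial in $|B|$.

We use the following non-uniform version of the exponential-time hypothesis [Impagliazzo & Paturi, 2001].

> **(ETH)** There is a $\delta>0$ such that, for all sufficiently large $k$, every circuit deciding the satisfiability of 3-CNFs in $k$ variables has at least $2^{\delta k}$ gates.

**Theorem 7.6.**

(a) *Every extensional notion satisfying (R1)–(R4) is coNP-hard, even on minimal arguments with complementary literals.*

(b) *Assume (ETH), and let $\mathcal K$ be any class of backgrounds. Some extensional notion satisfying (R1)–(R4) is compilable on $\mathcal K$ if and only if $m(B)$ is polynomially bounded in $|B|$ on $\mathcal K$. In that case CM is such a notion.*

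**Proof of Theorem 7.6.** (a) Take the facts $p_i,q_i$ and the rules $z\Leftarrow p_i\wedge q_i$ for $1\le i\le k$. The members of $\mathcal M_z$ are the sets that contain exactly one atom from each pair $p_i,q_i$ and do not contain $z$. Apply Lemma 7.5 to a circuit that evaluates a given CNF on the inputs $p_1,\dots,p_k$.

(b) If $m(B)$ is polynomially bounded, use Lemma 7.4 with the list of characteristic situations as the auxiliary string.

Conversely, let $N$ be such a notion, compilable on $\mathcal K$, and suppose that $m(B)$ is not polynomially bounded. For each $c\ge5$, choose $B\in\mathcal K$ with $|B|\ge2$ and $m(B)>|B|^c$. Choose $z$ with $|\mathcal M_z|\ge m(B)/|U|$, and set $k:=\lfloor\log_2|\mathcal M_z|\rfloor-1$. Then
$$k<|U|\le|B|,\qquad 2^{k+1}\le|\mathcal M_z|,\qquad 2^k>|B|^{c-3}.$$

We cover $\{0,1\}^k$ by images of $\mathcal M_z$, using standard hashing. Let $h:\mathbb F_2^U\to\mathbb F_2^k$ be a uniformly random affine map. Its values at distinct points are uniform and pairwise independent. So for fixed $y$, the number of $M\in\mathcal M_z$ with $h(M)=y$ has mean $\mu\ge2$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $1/2$.

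For $k+1$ independent maps, the probability that some $y$ is missed by all of them is at most $2^k\cdot2^{-(k+1)}<1$. We can therefore fix affine maps $h_0,\dots,h_k$ with
$$h_0(\mathcal M_z)\cup\dots\cup h_k(\mathcal M_z)=\{0,1\}^k.$$

For a 3-CNF $\varphi$ in $k$ variables, set $\Phi(M):=\bigvee_j\varphi(h_j(M))$. Then $\varphi$ is unsatisfiable exactly if $\Phi$ vanishes on $\mathcal M_z$.

Now hard-wire $B$, $z$, the maps $h_j$, and the auxiliary string into the reduction of Lemma 7.5 followed by the algorithm for $N$. This gives a circuit deciding the satisfiability of 3-CNFs in $k$ variables. Its size is at most $|B|^d<2^{dk/(c-3)}$, where $d$ does not depend on $c$. As $k>c-3$, this contradicts (ETH) for large $c$. **Q.e.d.**

## 8 Conclusion

For finite ground specifications, the narrowing of CP that Wirth and Stolzenburg hoped for exists. The ordering CL is model-theoretic, transitive, monotonic w.r.t. conjunction, and decidable in cubic time. It involves no arbitrary choice, because it contains exactly the comparisons that follow from (R1)–(R8).

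The same requirements characterize their ordering CP, both as the greatest solution and as the only one that admits case splitting. Unless P = NP, an efficient adequate notion must therefore give up case splitting and break some ties of CP. If one keeps extensionality and only (R1)–(R4), efficiency depends on the number of characteristic situations, as Theorem 7.6 makes precise.

We have not described all adequate notions between CL and CP, and we do not know which of them are tractable. Specifications with function symbols also remain to be studied.
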